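# An infeasible interior-point algorithm with logarithmic dependence on κ for $P_*(\kappa)$ horizontal linear complementarity problems with rank-one reductions

Claude

*Autonomous unpublished manuscript*

**Abstract** We present an infeasible interior-point method for solvable $P_*(\kappa)$ horizontal linear complementarity problems which combines full-Newton steps with bisection. Suppose that we are given $k$ rank-one corrections that lead, through $P_*(\kappa)$-pairs, from the given pair of matrices to a $P_*(\hat\kappa)$-pair. For fixed $k$, the number of Newton steps is then linear in $1+\hat\kappa$ and only polylogarithmic in $1+\kappa$. If the complementarity form has at most one negative square on the null space of the constraints, then a single correction with $\hat\kappa=0$ suffices and can be computed. In that case $O(\sqrt n\,\log\Gamma\,\log(\Gamma\Delta/\varepsilon))$ Newton steps give an $\varepsilon$-solution, where $\Gamma=16n(1+4\kappa)$ and $\Delta$ bounds the initial gap and residual. Earlier bounds for these problems grow at least like $\sqrt\kappa$. For pairs without a short reduction, no improvement of the best known order is claimed.

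## 1 Introduction

Kojima et al. [9] extended interior-point methods (IPMs) from monotone linear complementarity problems (LCPs) to LCPs with $P_*(\kappa)$-matrices. The least admissible $\kappa$ is called the handicap, and it is finite exactly for the sufficient matrices [14]. Their analysis needs $O((1+\kappa)\sqrt n)$ Newton steps to halve the complementarity gap. This is not a polynomial bound, because the handicap can be exponential in the size of the data [4].

Infeasible IPMs (IIPMs) do not need a feasible starting point. The full-Newton step IIPM of Roos [13] has been carried over to $P_*(\kappa)$ problems by several authors. For the horizontal LCP (HLCP), Asadi, Zangiabadi and Mansouri [2] use a kernel function and state a bound of order $(1+\kappa)^3n\log(\Delta/\varepsilon)$. Here $\Delta$ is the larger of the initial gap and the norm of the initial residual. Lee and Yun [10] obtain $O((1+\kappa)^2n\log(\Delta/\varepsilon))$ for LCPs and a large class of search directions.

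Two recent papers reduce the influence of the handicap. Ma, Végh and Vladu [11] halve the gap in
$$O\left(\min\left\{(1+\kappa)\sqrt n,\ n^{9/8}\sqrt{1+\kappa}\right\}\right)$$
Newton steps, and they point to a dependence on $\log(1+\kappa)$ as a further goal. E.-Nagy and Végh [6] replace the handicap by its infimum over positive diagonal rescalings, at the price of a polynomial factor. All of these bounds contain a positive power of a handicap of the given matrix.

In this paper we obtain a polylogarithmic dependence on $\kappa$ for pairs that a few rank-one corrections turn into pairs of small handicap. Put $\Gamma=16n(1+4\kappa)$. As in [2], we assume that a solution exists and that bounds for its norm and for the handicap are known. We prove the following results.

- Given a chain of $k$ rank-one corrections through $P_*(\kappa)$-pairs to a $P_*(\hat\kappa)$-pair, with $k$ fixed,
$$O\left((1+\hat\kappa)\sqrt n\,(\log\Gamma)^k\log\frac{\Gamma\Delta}{\varepsilon}\right)$$
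Newton steps suffice. Theorem 1 also allows block triangular splittings between the corrections.
- If the complementarity form has at most one negative square, a chain with $k\le1$ and $\hat\kappa=0$ can be computed (Corollary 1). For an LCP with matrix $M$, the condition says that $M+M^T$ has at most one negative eigenvalue. This class contains all monotone problems, as well as problems whose handicap is exponential under every rescaling.
- For every $P_*(\kappa)$-LCP and fixed $j$, the power of $\kappa$ can be replaced by the least handicap of a principal submatrix of order $n-j$. The price is a factor $O(n^j(\log\Gamma)^j)$ (Corollary 2).

The choice $k=0$ is open to every pair and gives the order $(1+\kappa)\sqrt n$. This is better than the bounds of [2,10], but it is the order already known from [9]. The new cases are those with $k\ge1$.

Several ingredients are borrowed. The perturbed problems are those of [2,13]. The artificial problem and the Newton estimates of Sect. 5 follow the classical pattern of [9]. The link between the handicap and an operator norm is studied in sharp form in [11], and our smoothing function goes back to Chen and Harker [3]. Bisection on a parameter that removes a rank-one nonconvexity was used by Adsul et al. [1] for bimatrix games. Nested bisection is known from the computation of fixed points of contractions, see [7]. Our contribution is to show that the $P_*(\kappa)$ property makes the resulting scalar equations monotone. Their conditioning is polynomial in $n$ and $\kappa$ under every interior-point scaling, so bisection can perform large barrier updates.

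Given $Q,R\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, the HLCP asks for $x,s\in\mathbb R^n$ with
$$Qx+Rs=b,\qquad (x,s)\ge0,\qquad x^Ts=0. \tag{P}$$
The LCP with matrix $M$ corresponds to the pair $(M,-I)$. Let $\psi_\kappa(t)=t+4\kappa\max\{t,0\}$. We call $(Q,R)$ a $P_*(\kappa)$-pair if
$$Qu+Rv=0\ \Longrightarrow\ \sum_i\psi_\kappa(u_iv_i)\ge0. \tag{1}$$
The set of all $(u,v)$ with $Qu+Rv=0$ is the *null space* of the pair. A $P_*(0)$-pair is called monotone. An $\varepsilon$-solution is a point $(x,s)\ge0$ with $x^Ts\le\varepsilon$ and $\|b-Qx-Rs\|\le\varepsilon$.

Section 2 introduces the perturbed problems and the reductions of a pair, and Sect. 3 describes the algorithm. Section 4 collects some tools. The centering steps are analyzed in Sect. 5 and the feasibility step in Sect. 6. Section 7 contains the complexity bounds, and Sect. 8 concludes.

We write $e$ for the all-one vector and $\|\cdot\|$ for the Euclidean or spectral norm. Products, quotients, roots, absolute values and inequalities of vectors are componentwise. We work in exact real arithmetic with square roots.

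## 2 Preliminaries

### 2.1 The perturbed problem

Let (P) have a solution $(x^*,s^*)$ with $\|x^*\|_\infty\le\rho_p$ and $\|s^*\|_\infty\le\rho_d$, where $\rho_p,\rho_d>0$. Put
$$x^0=\rho_pe,\quad s^0=\rho_de,\quad \mu^0=\rho_p\rho_d,\quad r^0=b-Qx^0-Rs^0,\quad \Delta=\max\{n\mu^0,\|r^0\|\}.$$
For $0<\nu\le1$ and $\mu=\nu\mu^0$, we call $(x,s)$ *$\nu$-central* if
$$b-Qx-Rs=\nu r^0,\qquad (x,s)>0,\qquad \tfrac12\mu e\le xs\le2\mu e. \tag{2}$$
The point $(x^0,s^0)$ is $1$-central.

### 2.2 The Cayley matrix of a pair

Let $(Q,R)$ be a $P_*(\kappa)$-pair and $D$ a positive diagonal matrix. Then $(QD,RD^{-1})$ is also a $P_*(\kappa)$-pair. Applying (1) to it with $v=-u$ shows that $RD^{-1}-QD$ is nonsingular. We define the *Cayley matrix*
$$A=(RD^{-1}-QD)^{-1}(QD+RD^{-1}). \tag{3}$$
For any $\bar b$ we have
$$QDu+RD^{-1}v=\bar b\iff u-v=A(u+v)+2(QD-RD^{-1})^{-1}\bar b. \tag{4}$$
Since $4uv=(u+v)^2-(u-v)^2$, condition (1) becomes
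$$\sum_i\psi_\kappa\left(p_i^2-(Ap)_i^2\right)\ge0\quad\text{for all }p. \tag{5}$$
We denote by $\mathcal C(\kappa)$ the set of square matrices, of any order, that satisfy (5).

### 2.3 Reductions of a pair

Two pairs of order $m$ are *rank-one corrections* of each other if their null spaces intersect in a space of dimension $m-1$. For example, $(M,-I)$ and $(M',-I)$ are so related when $M-M'$ has rank one. A pair *splits* if, after a reordering of the indices, both matrices are block lower triangular with the same partition into square diagonal blocks.

**Definition 1** Let $0\le\hat\kappa\le\kappa$. A *$(\kappa,\hat\kappa)$-reduction* of $(Q,R)$ is a finite rooted tree of $P_*(\kappa)$-pairs with root $(Q,R)$, in which every node has one of three types.

1. A *leaf* is a $P_*(\hat\kappa)$-pair.
2. A *correction node* has one child, which is a rank-one correction of it.
3. A *splitting node* splits, and its children are its diagonal pairs. None of these children is a splitting node.

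The *depth* $k$ is the largest number of correction nodes on a path from the root. If the leaves have orders $n_1,n_2,\dots$, we put $\sigma=\sum_\ell\sqrt{n_\ell}$.

The orders of the leaves add up to $n$. Hence $\sigma\le n$, and $\sigma=\sqrt n$ if there is no splitting. A path from the root contains at most $2k+1$ nodes that are not leaves.

A scaling $D$ of the root restricts to every node and gives it a Cayley matrix in $\mathcal C(\kappa)$. At a splitting node, (3) shows that this matrix is block lower triangular, with the Cayley matrices of the children on its diagonal. At a correction node, (4) shows that the Cayley matrices $A$ of the node and $A'$ of its child agree on a hyperplane. Thus
$$A=A'+gh^T,\qquad\|g\|=1. \tag{6}$$

### 2.4 Search directions

Let $(x,s)>0$ be feasible for an HLCP with pair $(Q,R)$, and let $\tau>0$. A *full-Newton step* adds to $(x,s)$ the solution of
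$$Q\,\Delta x+R\,\Delta s=0,\qquad s\,\Delta x+x\,\Delta s=\tau e-xs. \tag{7}$$
We measure proximity to the $\tau$-center by $\delta(x,s;\tau)=\|xs/\tau-e\|$.

## 3 The new algorithm

### 3.1 The regularized centering equation

Fix a $(\kappa,\hat\kappa)$-reduction. We use the constants
$$\Lambda=\sqrt{1+4\kappa},\quad \hat\Lambda=\sqrt{1+4\hat\kappa},\quad \Gamma=16n\Lambda^2,\quad \gamma=1-\Gamma^{-10},\quad B=\frac{\Lambda}{1-\gamma},\quad K=\Gamma^{11}.$$
The numerical estimates below rest on $\Gamma\ge16$ and on the identity
$$16\,n\Lambda B=K. \tag{8}$$

Positive vectors with $\xi\zeta=e$ are determined by $y=\xi-\zeta$, because
$$\xi+\zeta=\phi(y):=\sqrt{y^2+4e}.$$
By (4), a scaled center therefore solves an equation $y-A\phi(y)=c$. We damp this equation slightly and define
$$G_A(y)=y-\gamma A\phi(y).$$

### 3.2 The procedure Solve

The procedure Solve$(A,c,\omega)$ works at a node of order $m$ with Cayley matrix $A$. A call is *admissible* if $\omega\ge K$ and $\|c\|\le\omega$. It is *successful* if it returns a vector $y$ with
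$$\|G_A(y)-c\|\le1/\omega.$$

**At a leaf.** Put $U=K\omega$. Consider the artificial HLCP of order $2m$
$$\xi-(\zeta-\beta)=\gamma A(\xi+\zeta-\beta)+c,\qquad \xi+\alpha=2Ue, \tag{9}$$
in which $(\xi,\alpha)$ is complementary to $(\zeta,\beta)$. Start from
$$\xi=\alpha=Ue,\quad \beta=K^2Ue,\quad \zeta=\beta+(I+\gamma A)^{-1}\big(U(I-\gamma A)e-c\big),\quad \tau=K^2U^2. \tag{10}$$
Let $\theta=1/(8\hat\Lambda^2\sqrt{2m})$. While $\tau>1$, replace $\tau$ by $\max\{1,(1-\theta)\tau\}$ and take one full-Newton step. Then take full-Newton steps with $\tau=1$ until $\delta\le1/(4\Lambda\omega)$. Return $y=\xi-\zeta$.

**At a correction node.** Write $A$ as in (6) and start with the interval $[-K\omega/2,K\omega/2]$. At the midpoint $t$ of the current interval compute
$$y=\text{Solve}(A',c+tg,K\omega),\qquad \tilde f=t-\gamma h^T\phi(y).$$
If $|\tilde f|\le1/(2\omega)$, return $y$. Otherwise repeat with the left half of the interval if $\tilde f>0$, and with the right half if $\tilde f<0$.

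**At a splitting node.** Let $A_{ij}$ and $c_i$ be the blocks of $A$ and $c$. For $i=1,2,\dots$ compute
$$y_i=\text{Solve}\Big(A_{ii},\ c_i+\gamma\sum_{j<i}A_{ij}\phi(y_j),\ K\omega\Big),$$
and return $y=(y_1,y_2,\dots)$.

### 3.3 Description of the algorithm

A main iteration consists of one feasibility step, which divides $\nu$ and $\mu$ by $\Gamma$. The step is computed by Solve, and all Newton steps are taken at the leaves. The algorithm is given in Fig. 1.

> **Input:** $\varepsilon>0$, the bounds $\rho_p,\rho_d$, and a $(\kappa,\hat\kappa)$-reduction of $(Q,R)$.
>
> Set $(x,s):=(x^0,s^0)$ and $\nu:=1$. While $2\nu\Delta>\varepsilon$, do the following.
>
> 1. Set $D:=\mathrm{diag}(\sqrt{x/s})$ and compute the Cayley matrices of all nodes. Let $A$ be that of the root.
> 2. Set $\nu:=\nu/\Gamma$ and $\mu:=\nu\mu^0$.
> 3. Set $c:=2(QD-RD^{-1})^{-1}(b-\nu r^0)/\sqrt\mu$.
> 4. Set $y:=\text{Solve}(A,c,K)$, $\ p:=\gamma\phi(y)$ and $q:=Ap+c$.
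> 5. Set $x:=\sqrt\mu\,D(p+q)/2$ and $s:=\sqrt\mu\,D^{-1}(p-q)/2$.

**Fig. 1** Infeasible algorithm with full-Newton steps and bisection

## 4 Some useful tools

**Lemma 1** *Let $\sum_i\psi_\kappa(t_i)\ge0$ and $t\le a-w$, where $a,w\ge0$. Then $e^Tw\le\Lambda^2e^Ta$.*

*Proof* Since $\max\{t_i,0\}\le a_i$, we have $0\le e^Ta-e^Tw+4\kappa e^Ta$. □

**Lemma 2** *If $A\in\mathcal C(\kappa)$, then $\|A\|\le\Lambda$, and every principal submatrix of $A$ lies in $\mathcal C(\kappa)$.*

*Proof* For the norm, apply Lemma 1 with $a=p^2$ and $w=(Ap)^2$. For the submatrix indexed by $J$, take $p$ supported on $J$ in (5). The terms outside $J$ are nonpositive, so the sum over $J$ is nonnegative. □

In particular, $\|h\|\le2\Lambda$ in (6). The next lemma shows that the regularized equation is always solvable and that its conditioning is bounded independently of $D$.

**Lemma 3** *Let $A\in\mathcal C(\kappa)$ have order $m\le n$.*

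(i) *If $H$ is diagonal with entries in $[-1,1]$, then $\det(I-\gamma AH)>0$ and $\|(I-\gamma AH)^{-1}\|\le B$.*

(ii) *$G_A$ is a diffeomorphism of $\mathbb R^m$, and its inverse is Lipschitz with constant $B$.*

(iii) *If $\omega\ge K$ and $\|G_A(y)\|\le2\omega$, then $\Lambda\|\phi(y)\|\le K\omega/4$.*

*Proof* (i) Let $r=(I-\gamma AH)w$ and $p=\gamma Hw$, so that $Ap=w-r$. We have
$$(w-r)^2\ge\gamma w^2-\frac{\gamma}{1-\gamma}r^2,$$
because the difference of the two sides is $((1-\gamma)w-r)^2/(1-\gamma)$. Therefore
$$p^2-(Ap)^2\le\frac{\gamma}{1-\gamma}r^2-\gamma(1-\gamma)w^2,$$
and Lemma 1 gives $\|w\|\le B\|r\|$. The same argument applies to $tH$ for $0\le t\le1$. So $\det(I-t\gamma AH)$ never vanishes and stays positive.

(ii) The Jacobian of $G_A$ is $I-\gamma AH$ with $H=\mathrm{diag}(y/\phi(y))$. By Hadamard's theorem [8], a $C^1$ map of $\mathbb R^m$ into itself with uniformly bounded inverse Jacobian is a diffeomorphism. The Lipschitz constant follows from (i).

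(iii) We have $\|G_A(0)\|\le2\Lambda\sqrt n\le\omega$, so (ii) gives $\|y\|\le3B\omega$. Hence $\|\phi(y)\|\le\|y\|+2\sqrt n\le4B\omega$, and (8) completes the proof. □

**Lemma 4** *If $(x,s)$ is $\nu$-central and $\mu=\nu\mu^0$, then $s^Tx^*+x^Ts^*\le3n\Lambda^2\mu$.*

*Proof* Let $(\bar x,\bar s)=\nu(x^0,s^0)+(1-\nu)(x^*,s^*)$. This point has residual $\nu r^0$ and satisfies $(\bar x,\bar s)\ge(x^*,s^*)$. Since $x^*s^*=0$,
$$\bar x\bar s=\nu^2\mu^0e+\nu(1-\nu)(\rho_ps^*+\rho_dx^*)\le\mu e.$$
Thus $(x-\bar x)(s-\bar s)\le3\mu e-(sx^*+xs^*)$. Now apply (1) and Lemma 1. □

## 5 Analysis of the centering steps

### 5.1 The effect of a full-Newton step on the proximity function

**Lemma 5** *Consider an HLCP of order $N$ with a $P_*(\hat\kappa)$-pair. Let $(x,s)>0$ be feasible and $\delta=\delta(x,s;\tau)$.*

(i) *If $\delta\le1/(4\hat\Lambda^2)$, then the full-Newton step is well defined and gives a positive point with proximity at most $\hat\Lambda^2\delta^2$.*

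(ii) *If $\delta\le1/(16\hat\Lambda^2)$ and $0\le\theta'\le1/(8\hat\Lambda^2\sqrt N)$, then $\delta(x,s;(1-\theta')\tau)\le1/(4\hat\Lambda^2)$.*

*Proof* (i) Put $v=\sqrt{xs/\tau}$, $d_x=v\Delta x/x$ and $d_s=v\Delta s/s$. Let $A$ be the Cayley matrix for the scaling $\sqrt{x/s}$. System (7) is equivalent to
$$d_x+d_s=v^{-1}-v,\qquad d_x-d_s=A(d_x+d_s),$$
so it has a unique solution. Since $v^2\ge e/2$, we have $\|v^{-1}-v\|^2\le2\delta^2$. Lemma 2 gives $\|A\|\le\hat\Lambda$, and hence
$$\|d_x\|^2+\|d_s\|^2\le2\hat\Lambda^2\delta^2\le\tfrac18.$$
It follows that $v+d_x>0$ and $v+d_s>0$, so the new point is positive. Its proximity is
$$\|d_xd_s\|\le\tfrac12\left(\|d_x\|^2+\|d_s\|^2\right)\le\hat\Lambda^2\delta^2.$$

(ii) The new proximity is at most $(\delta+\theta'\sqrt N)/(1-\theta')\le3/(14\hat\Lambda^2)$. □

### 5.2 The procedure at a leaf

**Lemma 6** *If $A\in\mathcal C(\hat\kappa)$, then (9) is an HLCP with a $P_*(\hat\kappa)$-pair.*

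*Proof* A null vector of (9) has components $u,-u,v,w$ for $\xi,\alpha,\zeta,\beta$, respectively. With $p=\gamma(u+v-w)$, it satisfies $Ap=u-(v-w)$. Hence
$$p^2-(Ap)^2\le4u(v-w)=4uv+4(-u)w.$$
The function $\psi_{\hat\kappa}$ is increasing, subadditive and positively homogeneous. So (5) implies
$$\sum_i\psi_{\hat\kappa}(u_iv_i)+\sum_i\psi_{\hat\kappa}(-u_iw_i)\ge0.\qquad\square$$

**Lemma 7** *An admissible call at a leaf of order $m$ is successful and takes at most $50\hat\Lambda^2\sqrt m\log_2\omega$ Newton steps.*

*Proof* The point (10) satisfies (9). Lemma 3(i) with $H=-I$ and (8) give
$$\|\zeta-\beta\|\le B(2\Lambda U\sqrt n+\omega)\le KU.$$
So the starting point is positive, and its proximity is at most $1/K\le1/(16\hat\Lambda^2)$. By Lemmas 5 and 6, the bound $1/(16\hat\Lambda^2)$ holds again after every step.

Initially $\tau=K^4\omega^2\le\omega^6$. Thus $\tau=1$ is reached after at most
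$$\lceil6\theta^{-1}\ln\omega\rceil\le48\hat\Lambda^2\sqrt m\log_2\omega$$
steps. Each later step divides $\delta$ by at least four, so there are at most $\log_2\omega$ of them.

We next show that $\beta$ is small at the final point. There $\xi\zeta\le2e$ and $\alpha\beta\le2e$. Put $\eta=\zeta-\beta$ and $w=\xi-\eta$. Then
$$(\xi+\eta)^2=w^2+4\xi\eta\le w^2+8e.$$
So $\xi+\eta=Hw+a$ for a diagonal $H$ with entries in $[-1,1]$ and a vector $a$ with $\|a\|_\infty\le3$. By (9), $(I-\gamma AH)w=c+\gamma Aa$, and Lemma 3(i) yields
$$\|w\|\le B(\omega+3\Lambda\sqrt n)\le2B\omega.$$
Consequently $\xi\le|w|+2e\le Ue$. Hence $\alpha\ge Ue$ and $\|\beta\|\le2\sqrt n/U$.

For $y=\xi-\zeta$, equation (9) gives
$$G_A(y)-c=\gamma A\big(\xi+\zeta-\phi(y)\big)-(I+\gamma A)\beta.$$
Since $(\xi+\zeta)^2-\phi(y)^2=4(\xi\zeta-e)$ and $\phi(y)\ge2e$, we have $\|\xi+\zeta-\phi(y)\|\le2\delta$. Therefore
$$\|G_A(y)-c\|\le2\Lambda\delta+\frac{4\Lambda\sqrt n}{K\omega}\le\frac1\omega.\qquad\square$$

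## 6 Analysis of the feasibility step

### 6.1 The procedure at a correction node

The next lemma is the source of the logarithmic dependence on $\kappa$.

**Lemma 8** *Suppose that all admissible calls at the child of a correction node are successful. Then an admissible call at the node is successful. It makes at most $3\log_2(K\omega)$ calls to the child, all of them admissible.*

*Proof* Every trial value satisfies $\|c+tg\|\le\omega+K\omega/2\le K\omega$, so the calls are admissible. By Lemma 3(ii) we may define
$$y(t)=G_{A'}^{-1}(c+tg),\qquad f(t)=t-\gamma h^T\phi(y(t)).$$
Let $H=\mathrm{diag}(y(t)/\phi(y(t)))$. Differentiation and the determinant formula for rank-one updates give
$$f'(t)=1-\gamma h^TH(I-\gamma A'H)^{-1}g=\frac{\det(I-\gamma AH)}{\det(I-\gamma A'H)}.$$
Both $A$ and $A'$ lie in $\mathcal C(\kappa)$. So Lemma 3(i) and (8) imply
$$0<f'(t)\le1+2\Lambda B\le K/4. \tag{11}$$

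Let $y^\circ=G_A^{-1}(c)$ and $t^\circ=\gamma h^T\phi(y^\circ)$. Then $G_{A'}(y^\circ)=c+t^\circ g$, so $y(t^\circ)=y^\circ$ and $f(t^\circ)=0$. By Lemma 3(iii), $|t^\circ|\le K\omega/2$. Thus the root of $f$ lies in the initial interval.

At a trial value $t$, the computed vector satisfies $\|y-y(t)\|\le B/(K\omega)$. As $\phi$ is nonexpansive,
$$|\tilde f-f(t)|\le\frac{2\Lambda B}{K\omega}\le\frac1{8\omega}. \tag{12}$$
If the procedure does not stop, then $\tilde f$ and $f(t)$ have the same sign. By (11), the half that is kept contains $t^\circ$.

The $j$-th midpoint is within $K\omega2^{-j}$ of $t^\circ$. For $j=\lceil2\log_2(K\omega)\rceil$, inequalities (11) and (12) give $|\tilde f|\le3/(8\omega)$, so the procedure has stopped by then. Finally,
$$G_A(y)-c=\big(G_{A'}(y)-c-tg\big)+\tilde f g,$$
and on termination this vector has norm at most $1/(K\omega)+1/(2\omega)\le1/\omega$. □

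### 6.2 The procedure at a splitting node

**Lemma 9** *Suppose that all admissible calls at the children of a splitting node are successful. Then an admissible call at the node is successful, and it makes one admissible call to each child.*

*Proof* The $i$-th block of $G_A(y)-c$ is exactly the residual of the $i$-th call. Suppose that the first $i-1$ calls were admissible. Let $\bar y=(y_1,\dots,y_{i-1})$, and let $\bar A$ be the corresponding leading submatrix of $A$. Then $\bar A\in\mathcal C(\kappa)$ by Lemma 2, and
$$\|G_{\bar A}(\bar y)\|\le\omega+\frac{\sqrt n}{K\omega}\le2\omega.$$
By Lemma 3(iii), the right-hand side of the $i$-th call has norm at most $\omega+K\omega/4\le K\omega$. So all calls are admissible, by induction. The total residual is at most $\sqrt n/(K\omega)\le1/\omega$. □

By induction on the tree, Lemmas 7–9 show that every admissible call is successful.

### 6.3 The new iterate

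**Lemma 10** *If $(x,s)$ is $\nu$-central, then the call in step 4 of Fig. 1 is admissible, and the new iterate is $(\nu/\Gamma)$-central.*

*Proof* Let $\mu^+=\nu\mu^0/\Gamma$. We describe a point by coordinates $(\xi,\zeta)$, writing it as $\sqrt{\mu^+}(D\xi,D^{-1}\zeta)$. By (4), it has residual $\nu r^0/\Gamma$ if and only if
$$\xi-\zeta=A(\xi+\zeta)+c. \tag{13}$$

We first construct a comparison point. Both coordinate vectors of the current iterate equal $\sqrt{xs/\mu^+}$, whose entries lie in $[\sqrt{\Gamma/2},\sqrt{2\Gamma}]$. By Lemma 4, the coordinates of $(x^*,s^*)$ satisfy
$$e^T(\xi^*+\zeta^*)\le\frac{3n\Lambda^2\Gamma}{\sqrt{\Gamma/2}}\le\tfrac12\Gamma^{3/2}.$$
Let $(\xi',\zeta')$ be the coordinates of $\Gamma^{-1}(x,s)+(1-\Gamma^{-1})(x^*,s^*)$. They satisfy (13). For $p'=\xi'+\zeta'$ and $q'=\xi'-\zeta'$ we obtain
$$q'=Ap'+c,\qquad e^Tp'\le\Gamma^{3/2},\qquad p'-|q'|\ge\frac2\Gamma e. \tag{14}$$
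In particular $\|c\|\le2\Lambda\Gamma^{3/2}\le K$, so the call is admissible.

Next we bound the exact solution $y^\circ=G_A^{-1}(c)$. Write $\phi^\circ=\phi(y^\circ)$. Then $y^\circ-q'=A(\gamma\phi^\circ-p')$ and
$$\gamma^2(\phi^\circ)^2-(y^\circ)^2\le4e-(1-\gamma)(\phi^\circ)^2.$$
Using (14), we get
$$\begin{aligned}
(\gamma\phi^\circ-p')^2-(y^\circ-q')^2
&\le4e+p'^2+(1-\gamma)\big(2\phi^\circ p'-(\phi^\circ)^2\big)-2\phi^\circ(p'-|q'|)\\
&\le4e+2p'^2-\frac4\Gamma\phi^\circ.
\end{aligned}$$
By (5) and Lemma 1,
$$e^T\phi^\circ\le\frac{\Gamma\Lambda^2}{4}\,(4n+2\Gamma^3)\le\frac3{64}\Gamma^5.$$

Let $y$ be the computed vector and $r=G_A(y)-c$. Then $\|r\|\le1/K$, so $\|y-y^\circ\|\le B/K\le1$ and $\|\phi(y)\|_\infty\le\Gamma^5/2$. In step 4 we have $q=y-r$. The new coordinates $\xi=(p+q)/2$ and $\zeta=(p-q)/2$ satisfy (13) exactly, and
$$4\xi\zeta=p^2-q^2=4e-(1-\gamma^2)\phi(y)^2+(2yr-r^2).$$
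Each of the last two terms has entries of absolute value at most $1/2$. Thus $\frac12e\le\xi\zeta\le2e$. Since $\xi+\zeta=p>0$, both vectors are positive. This proves (2) for $\nu/\Gamma$. □

## 7 Complexity analysis

### 7.1 The main result

**Theorem 1** *Let (P) have a solution with $\|x^*\|_\infty\le\rho_p$ and $\|s^*\|_\infty\le\rho_d$, and let $0<\varepsilon\le\Delta$. Suppose that a $(\kappa,\hat\kappa)$-reduction of $(Q,R)$ of depth $k$ is given, and let $\Gamma=16n(1+4\kappa)$. Then the algorithm finds an $\varepsilon$-solution after at most*
$$17(1+4\hat\kappa)\,\sigma\,\big(66(k+1)\log_2\Gamma\big)^{k+1}\left\lceil\frac{\log(2\Delta/\varepsilon)}{\log\Gamma}\right\rceil$$
*full-Newton steps. Here $\sigma\le n$, and $\sigma=\sqrt n$ if the reduction has no splitting nodes. For fixed $k$ the bound is*
$$O\left((1+\hat\kappa)\,\sigma\,(\log\Gamma)^k\log\frac{\Gamma\Delta}{\varepsilon}\right).$$

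*Proof* By Lemma 10, every main iterate is $\nu$-central. Its gap and the norm of its residual are therefore at most $2\nu\Delta$. So the algorithm stops with an $\varepsilon$-solution after $\lceil\log(2\Delta/\varepsilon)/\log\Gamma\rceil$ main iterations.

The parameter $\omega$ equals $K$ at the root and is multiplied by $K$ from each node to its children. Hence $\omega\le K^{2k+2}$ at every node, that is, $\log_2\omega\le22(k+1)\log_2\Gamma$. By Lemmas 8 and 9, each leaf is called at most $(66(k+1)\log_2\Gamma)^k$ times in a main iteration. By Lemma 7, a call at a leaf of order $n_\ell$ takes at most $1100\hat\Lambda^2\sqrt{n_\ell}\,(k+1)\log_2\Gamma$ steps. Summing over the leaves gives the bound. □

Each Newton step solves a linear system of order $O(n)$. The Cayley matrices cost $O((k+1)n^3)$ operations per main iteration. Thus, for fixed $k$, the total work is $O(n^3)$ times the bound of Theorem 1.

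### 7.2 Pairs for which a reduction can be computed

The *negative index* of a pair is the largest dimension of a subspace of its null space on which the form $u^Tv$ is negative definite. For $(M,-I)$ it is the number of negative eigenvalues of $M+M^T$.

**Corollary 1** *Let $(Q,R)$ be a $P_*(\kappa)$-pair of negative index at most one, and let (P) and $\varepsilon$ be as in Theorem 1. After $O(n^3)$ operations of preprocessing, an $\varepsilon$-solution is found in*
$$O\left(\sqrt n\,\log\Gamma\,\log\frac{\Gamma\Delta}{\varepsilon}\right)$$
*full-Newton steps.*

*Proof* Let $A$ be the Cayley matrix for $D=I$, and let $W=I-A^TA$. On the null space we have $4u^Tv=p^TWp$ with $p=u+v$. Symmetric Gaussian elimination either shows that $W$ is positive semidefinite or finds $w$ with $w^TWw<0$. In the first case the pair is monotone, and we take $k=\hat\kappa=0$.

In the second case put $a=Ww$. If $a^Tp=0$, then $p^TWp\ge0$, since otherwise $W$ would be negative definite on the plane spanned by $w$ and $p$. Let $\Pi$ be the orthogonal projection onto $a^\perp$, and let $A'=A\Pi$. Then $\|A'p\|\le\|\Pi p\|\le\|p\|$ for all $p$.

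The pair $(I-A',-I-A')$ has the null space $\{u-v=A'(u+v)\}$, so it is monotone. It is a rank-one correction of $(Q,R)$, because $A'\ne A$ and the two matrices agree on $a^\perp$. Apply Theorem 1 with $k=1$, $\hat\kappa=0$ and $\sigma=\sqrt n$. □

E.-Nagy and Végh [6, Theorem 1.2] proved that a rational sufficient matrix of encoding length $L$ has handicap at most $2^{O(L)}$. For such a matrix we may take $\log\Gamma=O(L)$. If its negative index is at most one, the bound of Corollary 1 is therefore polynomial in $L$ and $\log(\Delta/\varepsilon)$, whatever the handicap is.

Further reductions come from deleting indices. Call a square matrix *simple* if each of its irreducible diagonal blocks has negative index at most one. Triangular matrices and monotone matrices are simple.

**Corollary 2** *Fix $j\ge0$. Let $M$ be a $P_*(\kappa)$-matrix of order $n>j$, and let (P), with pair $(M,-I)$, and $\varepsilon$ be as in Theorem 1.*

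(i) *If some principal submatrix of order $n-j$ is simple, then an $\varepsilon$-solution is found in $O(n(\log\Gamma)^{j+1}\log(\Gamma\Delta/\varepsilon))$ Newton steps, after $O(n^{j+3})$ operations of preprocessing.*

(ii) *Let $\kappa_j$ be the least handicap of a principal submatrix of order $n-j$. Without knowledge of $\kappa_j$ or of the submatrix, an $\varepsilon$-solution is found in*
$$O\left(n^{j+1/2}(1+\kappa_j)(\log\Gamma)^j\log\frac{\Gamma\Delta}{\varepsilon}\right)$$
*Newton steps.*

*Proof* For an index set $J$, consider the pair whose null space is given by
$$u_i=0\quad(i\in J),\qquad v_i=\sum_{l\notin J}M_{il}u_l\quad(i\notin J).$$
On this space $uv=u(Mu)$, so it is a $P_*(\kappa)$-pair. Its handicap equals that of the submatrix $M'$ obtained by deleting $J$. Adding one index to $J$ is a rank-one correction. Thus each $J$ of size $j$ gives a chain of $j$ corrections starting from $(M,-I)$.

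(i) Find a suitable $J$ by enumeration. The last pair of the chain splits into $j$ monotone pairs of order one and the pairs of the irreducible blocks of $M'$. By the proof of Corollary 1, each of the latter is monotone or becomes monotone after one correction. This gives a $(\kappa,0)$-reduction of depth at most $j+1$, with $\sigma\le n$.

(ii) For $\hat\kappa=\min\{2^i,\kappa\}$, $i=0,1,\dots$, run the algorithm with the chain of every set $J$ of size $j$. Abandon a run if it meets an undefined operation or exceeds the bound of Theorem 1. Stop as soon as a run returns an $\varepsilon$-solution, which can be checked directly. This happens at the latest when $\hat\kappa\ge\kappa_j$. There are at most $n^j$ runs for each $i$, and their budgets grow geometrically in $i$. □

### 7.3 An example

The following example shows that Corollary 1 does not follow from the bounds of [6,11] by rescaling. We use cyclic matrices of the kind studied by Morris [12]. Let $n\ge3$ be odd, let $Z$ be the cyclic shift $(Zu)_i=u_{i-1}$ with $u_0=u_n$, and put $N=I+4Z$. All proper principal minors of $N$ equal one, and $\det N=1+4^n$. So $N$ is a $P$-matrix, and $P$-matrices are sufficient [5].

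With $T=\mathrm{diag}(4,4^2,\dots,4^n)$, the $P$-matrix $M=T^{-1}NT$ has ones on the diagonal and the subdiagonal, the entry $4^n$ in position $(1,n)$, and zeros elsewhere. We have $u^TMu\ge0$ whenever $u_n=0$. Hence $M$ has negative index at most one.

Suppose that some positive row and column rescaling of $M$ is a $P_*(\kappa')$-matrix. After a change of variables, there are weights $w_i>0$ with
$$\sum_iw_i\,\psi_{\kappa'}\big(u_i(Nu)_i\big)\ge0\quad\text{for all }u.$$
By cyclic symmetry we may assume that $w_1$ is the least weight. For $u_i=(-2)^i$ we have $u_i(Nu)_i=-4^i$ when $i\ge2$, and $u_1(Nu)_1=4+2^{n+3}\le2^{n+4}$. It follows that
$$1+4\kappa'\ge2^{n-4}.$$
The bounds of [2,6,9–11] are therefore exponential in $n$ for this family, while that of Corollary 1 is polynomial.

## 8 Concluding remarks and further research

We have shown that a rank-one correction between $P_*(\kappa)$-pairs can be handled by bisection, at a cost logarithmic in $n(1+\kappa)$. The Newton steps are then governed by the handicap of the corrected pair. For pairs of negative index one, no power of $\kappa$ remains in the bound.

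The results do not give a polynomial method for all sufficient pairs, since the bound is exponential in the depth. They also do not cover every pair of negative index two. Lemma 8 needs the intermediate pair to be a $P_*(\kappa)$-pair, and we do not know whether a suitable one always exists. It remains open whether a polylogarithmic dependence on $\kappa$ is possible for every fixed negative index. Our constants were chosen to keep the proofs short, and we have not studied rounding errors or practical performance.
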